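# Super-exponential distinguishability at the erasure threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunth, Maróti, Mosonyi and Zimborás showed that two translation-invariant quasi-free states can be distinguished on $n$ sites with error at most $e^{-cn\log n}$ if their symbols equal $0$ and $1$, respectively, on a common interval. We determine how much of the sample can be lost before this bound fails. Sites are lost independently with probability $p$, at known positions.

Suppose that the symbols equal $0$ and $1$ on a finite union of arcs of normalized measure $\kappa\in(0,1)$, and that elsewhere their difference is bounded away from $\pm1$. For typical loss patterns, minus the logarithm of the optimal error is of order $n^2$ for $p<\kappa$, of order exactly $n\log n$ for $p=\kappa$, and $O(n)$ for $p>\kappa$. For one arc, with symbols bounded away from $0$ and $1$ off the arc, the error at the threshold is almost surely $n^{-\kappa(1-\kappa)n/2+o(n)}$, and we find the whole trade-off between the two types of error. A lower bound $e^{-Cn\log n}$ at the threshold holds in probability even if the union of arcs is replaced by any measurable set. Its proof uses Galois conjugation of Fourier minors. We also establish the three regimes for ground states of the $XX$ spin chain in two different fields $h_0,h_1\in(-1,1)$.

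## I. Introduction

In binary state discrimination one has to decide, by a measurement, which of two given states describes a system. With $n$ independent copies of two non-orthogonal states, the optimal error decreases at most exponentially in $n$ [4]. The same holds for $n$ consecutive sites of a fermionic chain in translation-invariant quasi-free states, provided that the symbols $\hat q,\hat r$ are bounded away from $0$ and $1$ [3].

Bunth, Maróti, Mosonyi and Zimborás [1] discovered that correlations allow a faster decay. If $\hat q=0$ and $\hat r=1$ on an interval, then both error probabilities can be made at most $e^{-cn\log n}$, even when all local densities are invertible. Their examples include ground states of the $XX$ chain. Maróti-Zareczky and Mosonyi [2] recently obtained the same bound for chains with several modes per site.

The tests of [1] count particles in Fourier modes that are spread over all $n$ sites, so it is not clear that the effect tolerates missing sites. We let each site be lost independently with probability $p$, and allow any measurement on the surviving ones. The error averaged over loss patterns is at least $p^n$, and we therefore study typical patterns.

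Our main result is that the speed $n\log n$ survives up to and including a sharp threshold, and cannot be improved at the threshold. Let $\hat q=0$ and $\hat r=1$ on a finite union of arcs of normalized measure $\kappa\in(0,1)$, and let $|\hat q-\hat r|$ be bounded away from $1$ elsewhere. Then the speed is $n^2$ for $p<\kappa$, exactly $n\log n$ for $p=\kappa$, and at most $n$ for $p>\kappa$. For one arc, with symbols bounded away from $0$ and $1$ off the arc, we find the exact error exponents at $p=\kappa$. In that case we also show that the ordinary Chernoff exponent diverges like $\kappa(1-\kappa)\log\frac1{p-\kappa}$ as $p\downarrow\kappa$.

The regime $p<\kappa$, including the lossless case asked about in [1], follows quickly from Slepian's eigenvalue estimates [8]. The location of the threshold is the one suggested by Landau's density theorems [5]. Our contribution lies at and near the threshold, where counting dimensions is not enough. Random exponentials at critical density were studied by Lyons [6] and Ghosh [7], who proved completeness for determinantal sets of frequencies. We need instead the size of a Gram determinant for independently chosen frequencies.

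For one arc we use the classical discrete Coulomb gas [14]. For general sets we use Chebotarev's theorem on Fourier minors [10]. Conjugates and norms of these minors appear in work on their non-vanishing [11, 12], and bounding an averaged log-determinant by integrality is an idea familiar from Lück's approximation theorem [13].

Section II fixes the notation and lists the results that we quote. Section III treats the fermionic chain, with one estimate deferred to the Appendix. Section IV treats the $XX$ chain, where losing a spin is different from losing a fermionic mode.

## II. Preliminaries

### A. Gram determinants

Let $\mu$ be the normalized Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Put $\langle n\rangle=\{0,\dots,n-1\}$, and $J_n=J\cap\langle n\rangle$ for $J\subseteq\mathbb Z$. The positive constants $c,C$ may change from line to line, but depend neither on $n$ nor on the sets of sites.

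For a bounded function $w$, a set $S\subseteq\mathbb T$ of positive measure and a finite $J\subset\mathbb Z$, let
$$K_J(w)=\Big[\int e^{-i(x-y)t}w(t)\,d\mu(t)\Big]_{x,y\in J},\qquad K_J(S)=K_J(1_S),\qquad Z_S(J)=-\log\det K_J(S).$$
We have $0<K_J(S)\le I$. Hence $Z_S(J)$ is non-negative and increasing in $J$. It is invariant under translations of $J$ and rotations of $S$. By Fischer's inequality it is superadditive over disjoint unions in $J$.

If $S$ contains an arc, then Lagrange interpolation at $n$ equidistant points of the arc, averaged over their shifts, gives the standard bounds
$$K_J(S)\ge e^{-Cn}I,\qquad Z_S(J)\le Cn^2,\qquad J\subseteq\langle n\rangle.\tag{1}$$

On the ring $\mathbb Z_M$, identified with $\langle M\rangle$, write $\zeta=e^{2\pi i/M}$ and $\tilde u(k)=\sum_xu(x)\zeta^{kx}$. For $B\subseteq\mathbb Z_M$, let $P^B$ be the projection with entries $M^{-1}\sum_{k\in B}\zeta^{-k(x-y)}$, and let $P^B_J$ be its principal submatrix on $J$. With $Y$ denoting sets of size $|B|$, the Cauchy–Binet formula gives
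$$\det P^B_Y=M^{-|B|}\big|\det[\zeta^{kx}]_{k\in B,x\in Y}\big|^2,\qquad \det P^B_J=\sum_{Y\supseteq J}\det P^B_Y.\tag{2}$$
If $B_\theta=\{k:\theta+2\pi k/M\in S\}$ and $U_\theta=\operatorname{diag}(e^{-ix\theta})$, then
$$K_J(S)=\int U_\theta P_J^{B_\theta}U_\theta^*\,d\mu(\theta),\qquad J\subseteq\langle M\rangle.\tag{3}$$

We quote three results.

**(F1)** (Slepian [8]; see [9, Lemma 1].) Let $S$ be an arc and $\delta>0$. For large $n$, at most $(\mu(S)+\delta)n$ eigenvalues of $K_{\langle n\rangle}(S)$ exceed $e^{-cn}$.

**(F2)** ([9, Theorem 1].) Let $S=[-\pi s,\pi s]$ with $0<s<1$, let $n\ge2$ and $h\ge1$. There is a set $B\subseteq\mathbb Z_n$ of consecutive residues with $\big||B|-sn\big|\le1$, such that $K_{\langle n\rangle}(S)-P^B$ is the sum of a matrix of rank at most $Ch\log n$ and a matrix of norm at most $e^{-h}$.

**(F3)** (Chebotarev; see [10].) If $M$ is prime, then no minor of $[\zeta^{kx}]_{k,x\in\mathbb Z_M}$ vanishes.

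Weyl's inequality extends (F1) to finite unions $S$ of arcs. For such $S$, interlacing gives
$$Z_S(J)\ge cn\big(|J|-(\mu(S)+\delta)n\big),\qquad J\subseteq\langle n\rangle,\quad n\text{ large}.\tag{4}$$

### B. State discrimination with lost sites

We refer to [1] for quasi-free states on the CAR algebra. Measurable functions $\hat q,\hat r:\mathbb T\to[0,1]$ define two gauge-invariant and translation-invariant quasi-free states. Their restrictions to the modes in $J$ are quasi-free, with symbols $Q=K_J(\hat q)$ and $R=K_J(\hat r)$. We denote the density operators by $\varrho_J$ and $\sigma_J$. If $Q<I$, then
$$\varrho_J=\det(I-Q)\bigoplus_k\big(Q(I-Q)^{-1}\big)^{\wedge k}.\tag{5}$$
In any orthonormal basis of modes, the probability that given modes are all occupied is the corresponding principal minor of $Q$. The probability that they are all empty is that of $I-Q$.

For a test $0\le T\le I$, let $\alpha(T)=\operatorname{Tr}\varrho_J(I-T)$ and $\beta(T)=\operatorname{Tr}\sigma_JT$. Put
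$$\chi(J)=-\log\min_T\{\alpha(T)+\beta(T)\}.$$
The Fuchs–van de Graaf inequality [15] gives, for any two density operators,
$$e^{-\chi(J)}\ge\tfrac12\|\varrho_J^{1/2}\sigma_J^{1/2}\|_1^2\ge\tfrac12\operatorname{Tr}\varrho_J\sigma_J.\tag{6}$$

The set $\Lambda\subseteq\mathbb Z$ of surviving sites contains each integer independently with probability $1-p$, where $0\le p<1$. We study the non-decreasing random sequence $\chi_n=\chi(\Lambda_n)$. The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the sites.

## III. The erasure threshold

Throughout this section we make the following assumption.

**(A)** There are a measurable set $E\subset\mathbb T$ with $\kappa=\mu(E)\in(0,1)$ and a number $\eta>0$ such that $\hat q=0$ and $\hat r=1$ on $E$, and $|\hat q-\hat r|\le1-\eta$ on $E^c$.

**Theorem III.1.** Assume (A).

(i) Let $p\ge\kappa$. For every $\tau>0$ there is a $C$ such that $\mathbb P(\chi_n>Cn\log n)\le\tau$ for all large $n$.

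(ii) If $E$ is a union of $m$ arcs, then almost surely
$$\chi_n=\Theta(n^2)\ \text{ if }p<\kappa,\qquad \liminf_{n\to\infty}\frac{\chi_n}{n\log n}\ge\frac{\kappa(1-\kappa)}{2m}\ \text{ if }p=\kappa,\qquad \chi_n=O(n)\ \text{ if }p>\kappa.$$

**Theorem III.2.** Assume moreover that $E$ is an arc and that $\eta\le\hat q,\hat r\le1-\eta$ on $E^c$.

(i) Let $p=\kappa$. Then almost surely
$$\lim_{n\to\infty}\frac{\chi_n}{n\log n}=\frac{\kappa(1-\kappa)}2.$$
Also almost surely, for all $a,b>0$, tests $T_n$ on $\Lambda_n$ with $\alpha(T_n)\le n^{-an+o(n)}$ and $\beta(T_n)\le n^{-bn+o(n)}$ exist if and only if $a+b\le\kappa(1-\kappa)$.

(ii) Let $p>\kappa$. Almost surely, all limit points of $\chi_n/n$ lie within $C$ of a number $\gamma(p)$, where $C$ does not depend on $p$ and
$$\gamma(p)\sim\kappa(1-\kappa)\log\frac1{p-\kappa}\qquad\text{as }p\downarrow\kappa.$$

The idea of the proof is as follows. The error is governed by $Z_{E^c}(\Lambda_n)$. When $E^c$ is an arc, this is essentially the least energy of a logarithmic gas of density $1-\kappa$ that occupies all of $\Lambda_n$. At $p=\kappa$ the gas has almost no particles left over to screen the fluctuations of $\Lambda_n$. Each dyadic length scale then contributes an energy of order $n$, and the number of scales is of order $\log n$. For general $E$ we compare with an arc by an arithmetic argument.

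### A. From error probabilities to determinants

**Lemma III.3.** Let $J\subseteq\langle n\rangle$ and $Z=Z_{E^c}(J)$.

(a) For every $t\in\mathbb R$ there is an even projective test with $\alpha\le2^ne^{-t}$ and $\beta\le2^ne^{t-Z}$. Moreover, $Z/2-Cn\le\chi(J)\le Z+Cn$.

(b) Under the assumptions of Theorem III.2, every test satisfies $e^t\alpha+e^{Z-t}\beta\ge e^{-Cn}$ for all $t\in[0,Z]$. In particular, $|\chi(J)-Z/2|\le Cn$.

*Proof.* (a) Let $K=K_J(E^c)$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. For a set $y$ of indices, put $e_y=\bigwedge_{j\in y}e_j$ and $\lambda_y=\prod_{j\in y}\lambda_j$. Since $Q\le K$ and $I-R\le K$,
$$\langle e_y,\varrho_Je_y\rangle\le\lambda_y,\qquad\langle e_y,\sigma_Je_y\rangle\le\lambda_{y^c}=e^{-Z}/\lambda_y.$$
The projection onto the span of the $e_y$ with $\lambda_y>e^{-t}$ is the required test. Taking $t=Z/2$ gives the lower bound on $\chi(J)$.

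By (5) and continuity, $\operatorname{Tr}\varrho_J\sigma_J=\det X$ with $X=QR+(I-Q)(I-R)$. The Hermitian part of $X$ is
$$\operatorname{Re}X=\tfrac12\big(I-(Q-R)^2\big)+\tfrac12(Q+R-I)^2.$$
We have $|\det X|\ge\det\operatorname{Re}X$ whenever $\operatorname{Re}X\ge0$. Also, (A) gives $I+Q-R\ge\eta K$ and $I-Q+R\ge\eta I$. Hence $\det X\ge(\eta^2/2)^ne^{-Z}$, and (6) gives the upper bound.

(b) Now $\eta K\le Q\le(1-\eta)I$. Antisymmetric tensor powers preserve the order of positive operators, so (5) yields
$$\varrho_J\ge\eta^{2n}\sum_y\lambda_y|e_y\rangle\langle e_y|.$$
Exchanging particles and holes in the modes $e_j$ gives the same bound for $\sigma_J$, with $\lambda_{y^c}$ in place of $\lambda_y$. Therefore $\alpha/\lambda_y+\beta/\lambda_{y^c}\ge\eta^{2n}$ for every test and every $y$.

By (1), each $-\log\lambda_j$ lies in $[0,Cn]$. These numbers sum to $Z$, so some $y$ satisfies $|t+\log\lambda_y|\le Cn$. This proves the inequality, and $t=Z/2$ gives the last claim. ∎

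### B. The energy of a set of sites

For functions on $\mathbb Z_M$, define a Hilbert seminorm, vanishing on constants, by
$$\|u\|_M^2=\sum_{k=1}^{M-1}\frac{|\tilde u(k)|^2}k.$$
Let $u$ be real and supported in $\langle n\rangle$, where $n\le M$, and let $U(x)=\sum_{y<x}u(y)$. Summation by parts gives
$$\tilde u(k)=(\zeta^{-k}-1)\sum_{x=1}^nU(x)\zeta^{kx}+U(n)\zeta^{kn}.$$
Using $|\zeta^{-k}-1|\le2\pi k/M$ and Parseval's identity, we obtain for $\ell<M$
$$\sum_{k=1}^{\ell}\frac{|\tilde u(k)|^2}k\le\frac{8\pi^2\ell}M\sum_{x=1}^nU(x)^2+2U(n)^2(1+\log M).\tag{7}$$

For $Y\subseteq\mathbb Z_M$, let $H(Y)=-\log\det P^B_Y$, where $B$ consists of $|Y|$ consecutive residues. The choice of $B$ does not matter.

**Lemma III.4.** We have
$$H(Y)=\sum_{x\in Y,\,y\notin Y}\log|\zeta^x-\zeta^y|,\qquad \|1_Y\|_M^2-M/4\le H(Y)\le\|1_Y\|_M^2.$$

*Proof.* The identity follows from (2), Vandermonde's formula and $\prod_{y\ne x}|\zeta^x-\zeta^y|=M$.

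Expand $\log|1-z|=-\operatorname{Re}\sum_{j\ge1}z^j/j$, and put $N=|Y|$. The $j$-th term contributes $|\tilde1_Y(j)|^2/j$ if $M\nmid j$, and $-N(M-N)/j$ otherwise. Since $N(M-N)=\sum_{k=1}^{M-1}|\tilde1_Y(k)|^2$,
$$H(Y)=\sum_{k=1}^{M-1}|\tilde1_Y(k)|^2\sum_{l\ge0}\Big(\frac1{lM+k}-\frac1{(l+1)M}\Big).$$
The inner sum lies between $1/k-1/M$ and $1/k$, and $N(M-N)\le M^2/4$. ∎

**Lemma III.5.** Let $S$ be an arc of measure $s\in(0,1)$, let $n\ge2$ and $J\subseteq\langle n\rangle$.

(a) With $u=1_J-s1_{\langle n\rangle}$ and $D(x)=|J_x|-sx$,
$$Z_S(J)^{1/2}\le\|u\|_{2n}+C\big(|D(n)|+\sqrt n\big).$$

(b) With $h=\sqrt{n/\log n}$, there is a set $Y\subseteq\mathbb Z_n$ with $\big||Y|-sn\big|\le1$ and
$$Z_S(J)\ge\|1_Y\|_n^2+h|J\setminus Y|-Cn.$$

*Proof.* (a) Put $M=2n$, $N=\lfloor sM\rfloor$ and $s'=(N-|J|)/n$. Then $n|s'-s|\le|D(n)|+1$. If $s'\notin[0,1]$, then $|D(n)|+1\ge cn$, and (1) proves the claim.

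Otherwise, extend $J$ to a set $Y$ of size $N$ by adding points of $[n,2n)$ with counting function $\lfloor s'(x-n)\rfloor$. For almost every $\theta$, the set $B_\theta$ in (3) contains $N$ consecutive residues. Concavity of $\log\det$ therefore gives
$$Z_S(J)\le Z_S(Y)\le H(Y)\le\|1_Y\|_M^2.$$
Write $1_Y-s=u+(s'-s)1_{[n,2n)}+v$. The partial sums of $v$ are bounded by $1$, so $\|v\|_M\le C\sqrt n$ by (7). By Parseval's identity, the middle term has seminorm at most $\sqrt2\,n|s'-s|$.

(b) Rotate $S$ and apply (F2). Taking Hermitian parts and restricting to $J$, we get
$$K_J(S)\le P_J^B+e^{-h}I+2\Pi,$$
where $\Pi$ is a projection of rank $r\le Ch\log n$. Removing $2\Pi$ changes the determinant of the right side by a factor of at most $(1+2e^h)^r\le e^{Cn}$. By (2),
$$\det(P_J^B+e^{-h}I)=\sum_{J'\subseteq J}e^{-h|J\setminus J'|}\sum_{Y\supseteq J'}e^{-H(Y)}\le4^n\max_Ye^{-h|J\setminus Y|-H(Y)},$$
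where $Y$ runs over the sets of size $|B|$. Lemma III.4 completes the proof. ∎

### C. The critical density

**Lemma III.6.** Let $S_1,\dots,S_m$ be disjoint arcs of positive measure with union $S$, and let $\mu(S)=s=1-p<1$. Put
$$Z_n^*=\min\sum_{a=1}^mZ_{S_a}(J^a),$$
where the minimum is over all partitions of $\Lambda_n$ into possibly empty sets $J^1,\dots,J^m$. Almost surely, both $Z_n^*$ and $Z_S(\Lambda_n)$ are at least $\big(s(1-s)/m-o(1)\big)n\log n$. If $m=1$, then almost surely $Z_S(\Lambda_n)\sim s(1-s)\,n\log n$.

*Proof.* Both quantities increase with $n$. It suffices to work along $n_j=\lfloor e^{j^{2/3}}\rfloor$, since $n_{j+1}/n_j\to1$.

Let $\xi=1_{\Lambda_n}-s1_{\langle n\rangle}$, and define an $n\times n$ matrix by
$$A_{xy}=\sum_{\log^4n\le k<n}\frac{\cos(2\pi k(x-y)/n)}k.$$
It annihilates constants, and $0\le\langle u,Au\rangle\le\|u\|_n^2$ for real $u$. By Parseval's identity, $\sum_yA_{xy}^2\le2n/\log^4n$. Hoeffding's inequality with the Borel–Cantelli lemma, and the law of the iterated logarithm, give almost surely
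$$\|A\xi\|_\infty=O\big(\sqrt n\,\log^{-3/2}n\big),\qquad\sum_x\xi(x)=o\big(\sqrt{n\log n}\big).\tag{8}$$

The quadratic forms $\langle\xi,A\xi\rangle$ and $\|\xi\|_{2n}^2$ both have mean $(1+o(1))s(1-s)n\log n$. The variance of each is at most twice the sum of the squares of its matrix entries, hence $O(n^2)$. Since $\sum_j\log^{-2}n_j<\infty$, Chebyshev's inequality shows that, almost surely along $(n_j)$,
$$\langle\xi,A\xi\rangle\sim\|\xi\|_{2n}^2\sim s(1-s)\,n\log n.\tag{9}$$
For $m=1$, the upper bound now follows from Lemma III.5(a).

For the lower bound, take any partition, and let $Y^a$ be given by Lemma III.5(b) for $S_a$ and $J^a$. Put $g=\sum_a1_{Y^a}$ and $d=\sum_a|J^a\setminus Y^a|$. The positive part of $1_{\Lambda_n}-g$ has sum at most $d$, so
$$\|g-1_{\Lambda_n}\|_1\le2d+m+\Big|\sum_x\xi(x)\Big|.$$
By convexity,
$$m\sum_a\|1_{Y^a}\|_n^2\ge\langle g,Ag\rangle\ge\langle\xi,A\xi\rangle-2\|A\xi\|_\infty\|g-1_{\Lambda_n}\|_1.$$
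Together with (8), this gives, uniformly over the partitions,
$$\sum_aZ_{S_a}(J^a)\ge\frac1m\langle\xi,A\xi\rangle+\big(h-4\|A\xi\|_\infty\big)d-O(n).$$
The coefficient of $d$ is eventually positive by (8). Thus (9) proves the bound on $Z_n^*$.

Finally, $K_{\Lambda_n}(S)$ is the Gram matrix of the functions $\sum_a1_{S_a}(t)e^{ixt}$, $x\in\Lambda_n$. Their exterior product expands into at most $m^n$ terms, one for each partition, and each term has norm at most $e^{-Z_n^*/2}$. Hence $Z_S(\Lambda_n)\ge Z_n^*-2n\log m$. ∎

When $S$ is not an arc, the minors in (2) are no longer Vandermonde determinants. The next lemma shows that on a ring of prime length they are, on logarithmic average, at least as large.

**Lemma III.7.** Let $M$ be prime, let $B\subseteq\mathbb Z_M$ have $N$ elements, and let $Y$ be a uniformly random $N$-element subset of $\mathbb Z_M$. Then
$$\mathbb E\big[-\log\det P_Y^B\big]\le\frac{N(M-N)}{M-1}\log M,$$
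with equality if $B$ consists of consecutive residues.

*Proof.* We have $\det[z_i^k]_{k\in B,\,i\le N}=f(z)\prod_{i<j}(z_j-z_i)$, where $f$ is a symmetric polynomial with integer coefficients. Write $f(Y)$ for its value at $(\zeta^x)_{x\in Y}$. By (2),
$$-\log\det P_Y^B=H(Y)-2\log|f(Y)|.$$
The number $f(Y)$ lies in $\mathbb Z[\zeta]$, and it is non-zero by (F3). Its images under the Galois group of $\mathbb Q(\zeta)$ are $f(aY)$, $a=1,\dots,M-1$. Their product is therefore a non-zero integer, and
$$\sum_{a=1}^{M-1}\log|f(aY)|\ge0.$$
Each $aY$ has the same law as $Y$, so $\mathbb E\log|f(Y)|\ge0$. By Lemma III.4,
$$\mathbb EH(Y)=\frac{N(M-N)}{M(M-1)}\sum_{x\ne y}\log|\zeta^x-\zeta^y|=\frac{N(M-N)}{M-1}\log M.\qquad∎$$

**Corollary III.8.** Let $S$ be measurable with $\mu(S)\ge s$, where $s=1-p\in(0,1)$. For every $\tau>0$ there is a $C$ such that $\mathbb P\big(Z_S(\Lambda_n)>Cn\log n\big)\le\tau$ for all large $n$.

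*Proof.* Choose a prime $M\in[2n,4n]$, put $N=\lfloor sM\rfloor$, and let $Y$ be as in Lemma III.7. The mean of $|B_\theta|$ is at least $N$, so $\Omega=\{\theta:|B_\theta|\ge N\}$ has measure at least $1/M$.

Restrict the integral (3) to $\Omega$, and replace each $B_\theta$ by its first $N$ elements. This decreases the matrix. Concavity of $\log\det$ and Lemma III.7 give
$$\mathbb EZ_S(Y_n)\le\mathbb EZ_S(Y)\le N\log M+\frac{N(M-N)}{M-1}\log M\le2M\log M.$$
For $J\subseteq\langle n\rangle$,
$$\frac{\mathbb P(Y_n=J)}{\mathbb P(\Lambda_n=J)}=\frac{\mathbb P\big(\mathrm{Bin}(M-n,s)=N-|J|\big)}{\mathbb P\big(\mathrm{Bin}(M,s)=N\big)}.$$
By the local limit theorem, this ratio is at least some $c(s,\tau)>0$ if $n$ is large and $\big||J|-sn\big|\le\sqrt{n/\tau}$. The set $\Lambda_n$ violates the last condition with probability at most $\tau/4$. Markov's inequality for $Z_S(Y_n)$ finishes the proof. ∎

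### D. Above the threshold

When the surviving sites are less dense than the gas, we can add points to keep the counting function close to linear.

**Lemma III.9.** Let $0<\epsilon<s<1$. Let $F\subseteq\mathbb Z$ be a random set whose patterns in the blocks $[jL,(j+1)L)$ are i.i.d., with mean size at most $(s-\epsilon)L$. Define $J\subseteq\{0,1,\dots\}$ recursively by
$$x\in J\iff x\in F\ \text{ or }\ D(x)<0,\qquad D(x)=|J_x|-sx.$$
Then
$$-1\le D(x)\le W(x):=1+\sup_{y\le x}\big(|F\cap[y,x)|-s(x-y)\big),$$
and $\mathbb P\big(W(x)>t+2L+1\big)\le e^{-8\epsilon t/L}$ for $t\ge0$. Consequently $\mathbb ED(x)^2\le CL^2/\epsilon^2$ with an absolute constant $C$, and $\mathbb EZ_S(F_n)=O(n)$ for every arc $S$ of measure $s$.

*Proof.* The sequence $D$ increases whenever it is negative, so $D\ge-1$. Let $y\le x$ be the largest integer such that $y=0$ or $D(y-1)<0$. Then $D(y)\le1$, and $J$ agrees with $F$ on $[y,x)$. This gives $D(x)\le W(x)$.

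If $X$ is the number of points of $F$ in a block, Hoeffding's lemma gives $\mathbb Ee^{8\epsilon(X-sL)/L}\le1$. The tail bound follows from the maximal inequality for non-negative supermartingales, because the two incomplete blocks contribute at most $2L$. The last claim follows from $F_n\subseteq J_n$, Lemma III.5(a) and (7). ∎

**Lemma III.10.** Let $S$ be an arc of measure $s\in(0,1)$, and let $1-p=s-\epsilon$ with $\epsilon>0$. Then $Z_S(\Lambda_n)/n$ converges almost surely to a finite constant $z(\epsilon)$, and $z(\epsilon)\sim s(1-s)\log\epsilon^{-2}$ as $\epsilon\downarrow0$.

*Proof.* By Lemma III.9 and Kingman's theorem for superadditive processes, the limit exists and equals $\lim_n\mathbb EZ_S(\Lambda_n)/n=\sup_n\mathbb EZ_S(\Lambda_n)/n$.

For the lower bound, take $n=\lceil\epsilon^{-2}\rceil$. The likelihood ratio of the law of $\Lambda_n$ to its law at $\epsilon=0$ has second moment $\big(1+\epsilon^2/(s(1-s))\big)^n\le C$. So the lower bound of Lemma III.6 remains valid in probability as $\epsilon\downarrow0$. Hence $z(\epsilon)\ge(1-o(1))s(1-s)\log n$.

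For the upper bound, fix a small $\epsilon$ and let $n$ be large depending on $\epsilon$. The constants below do not depend on $\epsilon$. Apply Lemma III.9 with $F=\Lambda$ and $L=1$. Put $M=2n$, $\ell=\lfloor\epsilon^2M\rfloor$ and $V=J_n\setminus\Lambda$, and write
$$u=1_{J_n}-s1_{\langle n\rangle}=\xi-\epsilon1_{\langle n\rangle}+1_V,\qquad\xi=1_{\Lambda_n}-(1-p)1_{\langle n\rangle}.$$
By (7), the frequencies $k\le\ell$ contribute at most $Cn$ to $\mathbb E\|u\|_M^2$. On $k>\ell$ we estimate the three terms separately. The term $\xi$ contributes at most $p(1-p)n(\log\epsilon^{-2}+1)$. The second term contributes at most $Cn$, since $|\tilde1_{\langle n\rangle}(k)|\le M/\min(k,M-k)$.

For the third term, let $\nu_t$ be the number of pairs $x,y\in V$ with $0\le y-x<t$. If $x<y$ belong to $V$, then $D(x+1)\ge-1$ and $D(y+1)\le1$, whence
$$|V\cap(x,y]|\le2+s(y-x)-|\Lambda\cap(x,y]|.$$
The event $x\in V$ depends only on the sites up to $x$. For $t\le\epsilon^{-2}$, Doob's inequality therefore gives
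$$\mathbb E\nu_t\le C\sqrt t\;\mathbb E|V|\le C\sqrt t\,\epsilon n,$$
where we used $\mathbb E|V|=\epsilon n+\mathbb ED(n)$.

For $k\le M/(2t)$ we have $|\tilde1_{\langle t\rangle}(k)|\ge2t/\pi$. The sum of the squares of $1_V*1_{\langle t\rangle}$ is at most $2t\nu_t$, so Parseval's identity yields
$$\sum_{M/(4t)<k\le M/(2t)}\frac{|\tilde1_V(k)|^2}k\le C\nu_t.$$
Summing over the powers of two $t\le\epsilon^{-2}$ covers $\ell<k\le M/2$, with total expectation at most $Cn$. The frequencies $k>M/2$ contribute at most $2|V|\le2n$.

The triangle inequality and Lemma III.5(a) now give
$$z(\epsilon)^{1/2}\le\big(p(1-p)\log\epsilon^{-2}\big)^{1/2}+C.\qquad∎$$

### E. Proofs of the theorems

*Proof of Theorem III.1.* Put $S=E^c$. By Lemma III.3(a), it suffices to estimate $Z_S(\Lambda_n)$. Part (i) follows from Corollary III.8. In part (ii), $S$ is, up to finitely many points, a union of at most $m$ disjoint arcs. The case $p<\kappa$ follows from (1), (4) and the law of large numbers. The case $p=\kappa$ follows from Lemma III.6, and the case $p>\kappa$ from Lemma A.1 in the Appendix. ∎

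*Proof of Theorem III.2.* Let $Z=Z_{E^c}(\Lambda_n)$. By Lemma III.3(b), $|\chi_n-Z/2|\le Cn$ with $C$ independent of $p$. So Lemma III.6 gives the limit in (i), and Lemma III.10 gives (ii) with $\gamma(p)=z(p-\kappa)/2$.

For the trade-off, put $t=aZ/(a+b)$. If $a+b\le\kappa(1-\kappa)$, the tests of Lemma III.3(a) achieve the stated errors. If $a+b>\kappa(1-\kappa)$, these errors would imply $e^t\alpha+e^{Z-t}\beta\le n^{-cn}$ for large $n$, contradicting Lemma III.3(b). ∎

**Remark III.11.** The tests depend on the states only through $E$. The achievability bounds are therefore uniform over families of symbols with a common set $E$, as in the composite setting of [1].

**Remark III.12.** The density of the lost sites alone does not determine the speed. If $E$ is an arc and a deterministic pattern satisfies $|\Lambda_x|=(1-\kappa)x+O(1)$, then Lemma III.5(a) and (7) give $\chi_n=O(n)$. Thus random losses at the threshold are less harmful than evenly spaced ones.

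On the other hand, let $E$ consist of two antipodal arcs of equal length, and let $\Lambda=2\mathbb Z$. Then $K_{\Lambda_{2n}}(E^c)=K_{\langle n\rangle}(S')$ for an arc $S'$ of measure $1-\kappa$. Hence $\chi_n=\Theta(n^2)$ however small $\kappa$ is, although half of the sites are lost.

## IV. The $XX$ chain with lost spins

For a transverse field $h\in(-1,1)$, the ground state of the $XX$ chain is the Jordan–Wigner image of a quasi-free state. Its symbol is the indicator of the arc centred at $\pi$ with measure $1-\pi^{-1}\arccos h$ [1]. Losing a spin means tracing out a tensor factor. The Jordan–Wigner strings cross the lost sites, so the remaining state is in general not quasi-free, and Lemma III.3 does not apply. Let $\chi_n^{\rm sp}$ be the analogue of $\chi_n$ for the reduced states of the spins in $\Lambda_n$.

**Theorem IV.1.** Let $-1<h_0<h_1<1$ and $\kappa=(\arccos h_0-\arccos h_1)/\pi$. For the two ground states, almost surely,
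$$\chi_n^{\rm sp}=\Theta(n^2)\ \text{ if }p<\kappa,\qquad\chi_n^{\rm sp}=\Theta(n\log n)\ \text{ if }p=\kappa,\qquad\chi_n^{\rm sp}=O(n)\ \text{ if }p>\kappa.$$
The first two speeds are attained by measuring $\sigma_z$ at every surviving site.

*Proof.* Let $A_0\subset A_1$ be the two arcs and $s_0<s_1$ their measures. Put $s=s_0+1-s_1=1-\kappa$.

*Achievability.* The $\sigma_z$ measurement returns the set $y\subseteq\Lambda_n$ of occupied sites. Under the two hypotheses, this outcome has probability at most $e^{-Z_{A_0}(y)}$ and $e^{-Z_{A_1^c}(\Lambda_n\setminus y)}$, respectively. The maximum likelihood test therefore has $\alpha+\beta\le2^ne^{-Z_n^*/2}$, where $Z_n^*$ is the minimum in Lemma III.6 for the arcs $A_0$ and $A_1^c$.

For $p=\kappa$, that lemma gives $\chi_n^{\rm sp}\ge\big(\kappa(1-\kappa)/4-o(1)\big)n\log n$. For $p<\kappa$ and large $n$, either $|y|-s_0n$ or $|\Lambda_n\setminus y|-(1-s_1)n$ exceeds $(\kappa-p)n/3$. Then (4) gives $Z_n^*\ge cn^2$.

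*Converse.* Conjugation by $\sigma_z$ at every odd site leaves $\chi_n^{\rm sp}$ unchanged and centres both arcs at $0$. The states on $\langle n\rangle$ are then limits, as $M\to\infty$, of restrictions of Slater determinants on $\mathbb Z_M$ with an odd number of consecutive momenta centred at $0$. Up to a common factor, these have the non-negative amplitudes
$$\prod_{x,y\in Y,\ x<y}\sin\frac{\pi(y-x)}M.$$
So all the reduced density matrices have non-negative entries in the $\sigma_z$ basis.

Let $\pi_i(Y)$ be the probability, in the $i$-th state, that $Y$ is the set of occupied sites in $\langle n\rangle$. By (6) and the non-negativity of the entries,
$$e^{-\chi_n^{\rm sp}}\ge\tfrac12\pi_0(Y^0)\pi_1(Y^1)\qquad\text{whenever }Y^0\cap\Lambda=Y^1\cap\Lambda.\tag{10}$$
With $K=K_{\langle n\rangle}(A_i)$, inclusion–exclusion gives $\pi_i(Y)=\det\big(1_YK+1_{Y^c}(I-K)\big)$, where the indicators act as diagonal matrices. The Hermitian part of this matrix is block diagonal. Using $|\det X|\ge\det\operatorname{Re}X$ again, we get
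$$-\log\pi_i(Y)\le Z_{A_i}(Y)+Z_{A_i^c}(\langle n\rangle\setminus Y).\tag{11}$$
With (1), this gives $\chi_n^{\rm sp}=O(n^2)$ for every $p$.

Now let $\Lambda_n\subseteq J\subseteq\langle n\rangle$, and put $u=1_J-s1_{\langle n\rangle}$ and $\vartheta=s_0/s$. Define $Y^0\subseteq J$ by $|Y^0_x|=\lfloor\vartheta|J_x|\rfloor$, and let $Y^1=Y^0\cup(\langle n\rangle\setminus J)$. These sets agree on $\Lambda$, and on $\langle n\rangle$ we have
$$1_{Y^0}-s_0=\vartheta u+v,\qquad1_{Y^1}-s_1=(\vartheta-1)u+v,$$
where $v$ has partial sums bounded by $1$. Apply Lemma III.5(a) and (7) to the four terms arising from (10) and (11). This gives
$$\chi_n^{\rm sp}\le C\big(\|u\|_{2n}^2+(|J|-sn)^2+n\big).\tag{12}$$

For $p=\kappa$, take $J=\Lambda_n$. Then (8), (9) and the monotonicity of $\chi_n^{\rm sp}$ give $\chi_n^{\rm sp}=O(n\log n)$ almost surely.

For $p>\kappa$, take the set $J_n$ of Lemma III.9 with $F=\Lambda$ and $L=1$. The sequence $W$ is stationary and ergodic, and has exponential tails. So almost surely $\sum_{x\le n}D(x)^2=O(n)$ and $D(n)=O(\log n)$. By (7) and (12), $\chi_n^{\rm sp}=O(n)$. ∎

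## V. Conclusion

For symbols satisfying (A) with $E$ a finite union of arcs, and for $XX$ ground states in two different fields in $(-1,1)$, the bound $e^{-cn\log n}$ of [1] withstands independent losses exactly when $p\le\kappa$. At $p=\kappa$ its order is optimal.

We determined the constant at the threshold only in the setting of Theorem III.2. It remains open for several arcs and for the spin chain. Our achievability bound decreases like $1/m$ with the number of arcs, so one may also ask whether a speed strictly between $n$ and $n\log n$ occurs at the threshold when $E$ has infinitely many components. Another open problem is the threshold for errors at unknown positions.

## Appendix: Several arcs above the threshold

The argument below uses a standard device from interpolation theory: multiplying band-limited functions adds their spectra and unites their zero sets.

**Lemma A.1.** Let $S$ be a finite union of arcs, and let $0<1-p<\mu(S)$. Then $Z_S(\Lambda_n)=O(n)$ almost surely.

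*Proof.* By Kingman's theorem, it suffices to bound the expectation. Choose a compact set $S_1$ in the interior of $S$ with $\mu(S_1)\ge1-p$. Choose a smooth function $w$ with $1_{S_1}\le w\le1$, and a short arc $S_0$ centred at $0$, such that $\operatorname{supp}w+S_0+S_0\subseteq S$. Put $w_0=1_{S_0}$ and $v=w*w_0*w_0$, with convolution taken with respect to $\mu$. Then $v\le1_S$.

For a weight $f\ge0$, let $d_f(x|J)$ be the squared distance in $L^2(f\,d\mu)$ from $e^{ixt}$ to the span of the $e^{iyt}$, $y\in J$. For $x\notin J\cup J'$,
$$\det K_{J\cup\{x\}}(f)=d_f(x|J)\det K_J(f),\qquad d_{f*f'}(x|J\cup J')\ge d_f(x|J)\,d_{f'}(x|J').\tag{13}$$
To see the inequality, note that $K(f*f')$ is the Gram matrix of the vectors $e^{iyt}\otimes e^{iyt}$. The tensor product of the two residual vectors is orthogonal to those with $y\in J\cup J'$.

*Step 1: a well-conditioned subset.* Put $\tau=\mu(S_0)/4$. By Corollary III.8 for $S_1$, there is a $C_0$ such that, for large $L$,
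$$\mathbb P\big(\det K_{\Lambda_L}(w)\ge L^{-C_0L}\big)\ge1-\tau.$$
Split $\mathbb Z$ into blocks of length $L$. Delete all points of $\Lambda$ from the blocks where the corresponding determinant bound fails.

In every other block, repeatedly delete the leftmost point whose squared distance $d_w$ from the other remaining points of the block is less than $L^{-C_0/\tau}$. Each deletion multiplies the determinant by more than $L^{C_0/\tau}$, and the determinant never exceeds $1$. So there are at most $\tau L$ deletions. The inverse of the remaining Gram matrix has diagonal entries at most $L^{C_0/\tau}$, so that Gram matrix is at least $L^{-1-C_0/\tau}I$.

Finally, delete the points in the last $\lfloor\tau L\rfloor$ sites of every block, and call the remaining set $G$. The part of $K_{G_n}(w)$ that connects different blocks has norm at most $\sum_{|y|\ge\tau L}|\check w(y)|$, where $\check w(y)$ are the Fourier coefficients of $w$. This decays faster than any power of $L$. Fixing $L$ large, we obtain $K_{G_n}(w)\ge c_0I$ for all $n$, with a deterministic $c_0>0$.

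The set $F=\Lambda\setminus G$ has i.i.d. blocks and density at most $3\tau<\mu(S_0)$.

*Step 2: restoring the deleted points.* For $x\in G_n$, (13) gives $d_v(x|G_n\setminus\{x\})\ge c_0\mu(S_0)^2$. Hence $\det K_{G_n}(v)\ge e^{-Cn}$.

For $x\in F_n$, put $U=\{x-b,\dots,x+b\}$. If the constant $b$ is large enough, the Schur complement formula gives
$$d_w(x|G_n\setminus U)\ge\check w(0)-c_0^{-1}\sum_{|y|>b}|\check w(y)|^2\ge\tfrac12\check w(0).$$
Applying the inequality in (13) twice, we get
$$d_v(x|G_n\cup F_x)\ge d_w(x|G_n\setminus U)\;d_{w_0}(x|U\setminus\{x\})\;d_{w_0}(x|F_x)\ge c\,d_{w_0}(x|F_x).$$
Multiplying over $x\in F_n$ gives $Z_S(\Lambda_n)\le Cn+Z_{S_0}(F_n)$. The right side has expectation $O(n)$ by Lemma III.9. ∎
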